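# Alternating minimization over a random partition and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much alternating minimization gains when the variables are cut into blocks without regard to the problem.

The first part answers this for every positive definite quadratic. If the Hessian is $A$ and the coordinates are assigned once, at random, to $n$ blocks, the number of sweeps needed to halve the error is of order
$$\lambda_{\max}\big(A^{-1}\operatorname{diag}A\big)+\tfrac1n\,\lambda_{\max}\big(A\operatorname{diag}(A^{-1})\big).$$
The upper and lower bounds differ by one logarithm, which cannot be removed. The upper bound extends to smooth functions satisfying a Polyak–Łojasiewicz condition.

The second part compares this with the condition number $\kappa$ of the diagonally scaled problem. A random cut in two can replace $\kappa$ by $\sqrt\kappa$ without any momentum, and on average it never does better. For a Hessian with random eigenvectors we remove the logarithm and prove a square-root lower bound for all cuts into equal halves simultaneously.

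**Keywords:** convex optimization, alternating minimization, block Gauss–Seidel, random partition.

## Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where the coordinates are divided into $n\ge2$ blocks and $f$ can be minimized exactly over each block. Tupitsa [1] compares an accelerated gradient method with its alternating version from [2] on a least squares problem whose variables are simply cut into two equal halves. The alternating method is faster, and the suggested reason is that the blocks are better conditioned than the whole problem. Such a cut uses no information about $f$. How much can it gain, and which property of the problem decides this?

For a *given* partition the rate is well understood. In [3, 4] alternating minimization is shown to adapt to the best norms on the blocks. For a quadratic with Hessian $A$, the rate of block Gauss–Seidel is governed by $\lambda_{\max}(A^{-1}D)$, where $D$ is the block diagonal part of $A$ [5, 6]. For a *random* partition, the standard estimate of this number is $\lambda_{\max}(D)/\lambda_{\min}(A)$, combined with a random paving bound on the numerator [7], [6, eq. (4)]. That estimate is never smaller than $\operatorname{cond}(A)/n$. In [6, 8] the rate is computed for special matrices, such as $I+t\mathbf 1\mathbf 1^{\top}$, to show that a fixed partition can be much slower than resampled blocks. Spectral guarantees for independently sampled blocks are given in [9], but they do not cover a single partition. We know of no earlier two-sided estimate for a random partition of a general matrix.

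We first identify the quantity to which the accelerated alternating method adapts. Theorem 1 then determines this quantity for a random partition and arbitrary matrices. The estimate from paving can be as large as the square of the true value.

Next we derive the square-root law (Theorem 2). Finally we return to the two equal halves of [1] and obtain bounds that are sharp up to absolute constants (Theorems 3 and 4).

## Adaptivity to the partition

Let $f$ be differentiable and nonconstant, with minimum value $f^*$. Assume that for some positive definite matrices $A,B$ and all $x,h$,
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\langle Ah,h\rangle,\qquad
\langle B^{-1}\nabla f(x),\nabla f(x)\rangle\ge2\big(f(x)-f^*\big).\tag{1}$$
The smooth Polyak–Łojasiewicz setting of [1] is $A=LI$, $B=\mu I$. For a strongly convex quadratic we take both $A$ and $B$ to be the Hessian.

A partition is a map $\pi:\{1,\dots,d\}\to\{1,\dots,n\}$, and $P_b$ is the coordinate projector onto block $b$. Empty blocks are allowed. Put
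$$D_\pi=\sum_{b=1}^nP_bAP_b,\qquad \kappa_\pi=\lambda_{\max}(B^{-1}D_\pi).$$
The matrix $D_\pi$ is positive definite and commutes with each $P_b$. Convexity of the squared norm gives $A\preceq nD_\pi$.

We use Algorithm 2 of [1] with its strong convexity parameter set to zero and one change. The block is chosen by its decrease, as in [10], instead of by its gradient norm.

**Algorithm 1.** Set $v^0=x^0$ and $T_0=0$. For $k\ge0$:

1. Let $y^k$ minimize $f$ on the segment $[x^k,v^k]$. Stop if $\nabla f(y^k)=0$.
2. Starting from $y^k$, minimize $f$ over each block, and let $x^{k+1}$ be the best of the $n$ points.
3. Find $a>0$ from $a^2\|\nabla f(y^k)\|^2=2(T_k+a)\big(f(y^k)-f(x^{k+1})\big)$.
4. Set $T_{k+1}=T_k+a$ and $v^{k+1}=v^k-a\nabla f(y^k)$.

Step 2 decreases $f$ at least as much as the original step, so the proof of the $O(1/k^2)$ bound in [1] for smooth convex $f$ still applies. The method uses neither $A$ nor $B$.

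**Lemma 1.** *Under (1), Algorithm 1 satisfies*
$$f(x^{k+1})-f^*\le\Big(1-\frac1{n\kappa_\pi}\Big)\big(f(x^k)-f^*\big).$$
*The same holds without momentum, that is, with $y^k=x^k$. It holds in expectation if step 2 uses one uniformly random block.*

*Proof.* Let $g=\nabla f(y^k)$. By (1), the step $h=-P_bD_\pi^{-1}g$ decreases $f$ by at least $\frac12\langle P_bD_\pi^{-1}g,g\rangle$. The average of these numbers over $b$ is
$$\frac{\langle D_\pi^{-1}g,g\rangle}{2n}\ge\frac{\langle B^{-1}g,g\rangle}{2n\kappa_\pi}\ge\frac{f(y^k)-f^*}{n\kappa_\pi}.$$
Applied at any nonoptimal point, this also shows that $n\kappa_\pi\ge1$. It remains to use $f(y^k)\le f(x^k)$. ∎

Thus $O(\kappa_\pi)$ sweeps of $n$ steps halve the error. For quadratics the converse holds in any order of the blocks. The argument is that of Gao's union bound for projections [11].

**Lemma 2.** *Let $f$ be quadratic with Hessian $A=B$. There is a starting point $x^0\ne x^*$ such that every sequence of exact block minimizations using each block at most $s$ times ends at a point $x$ with*
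$$f(x)-f^*\ge\Big(1-\frac{4s}{\kappa_\pi}\Big)\big(f(x^0)-f^*\big).$$

*Proof.* In this proof, inner products and norms are those defined by $A$. Minimization over block $b$ maps the error $r=x-x^*$ to $r-Q_br$, where $Q_b=P_bD_\pi^{-1}A$ is an orthogonal projector. Choose $r_0\neq0$ with $D_\pi^{-1}Ar_0=r_0/\kappa_\pi$. Then $\sum_b\|Q_br_0\|^2=\|r_0\|^2/\kappa_\pi$.

Write the steps as $h_j=r_{j-1}-r_j=Q_{b_j}r_{j-1}$ for $j\le k$, and put $\Delta=\|r_0\|^2-\|r_k\|^2=\sum_j\|h_j\|^2$. Then
$$\frac\Delta2\le\langle r_0,r_0-r_k\rangle=\sum_j\langle Q_{b_j}r_0,h_j\rangle\le\Big(\frac{s\|r_0\|^2}{\kappa_\pi}\Big)^{1/2}\Delta^{1/2}.$$
Hence $\Delta\le4s\|r_0\|^2/\kappa_\pi$. ∎

The same number governs the accelerated block Gauss–Seidel method with known parameters, which needs on the order of $\sqrt{\kappa_\pi}$ sweeps [6, eq. (6) and Proposition 3.6]. It remains to find $\kappa_\pi$.

## Alternating minimization with a random partition

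In this section the labels $\pi(1),\dots,\pi(d)$ are independent and uniform on $\{1,\dots,n\}$. They are drawn once, before the method starts. Write $\operatorname{diag}$ for the diagonal part of a matrix and put
$$\alpha=\lambda_{\max}(B^{-1}\operatorname{diag}A),\qquad
\beta=\lambda_{\max}\big(A\operatorname{diag}(B^{-1})\big),\qquad
\gamma=\lambda_{\max}(B^{-1}A),$$
$$\sigma=\alpha+\frac{\beta+\gamma}{n}.$$

We need two probabilistic facts. The first is a standard second moment estimate.

**Lemma 3.** *Let $V_i$ be independent centered random vectors in a Euclidean space, with nonrandom norms. Put $Y=\|\sum_iV_i\|^2$ and $s=\sum_i\|V_i\|^2$. Then $\mathbb EY=s$ and $\mathbb P(Y\ge s/2)\ge1/12$.*

*Proof.* We have $Y=s+2\sum_{i<j}\langle V_i,V_j\rangle$, and the terms of the sum are centered and uncorrelated. Therefore
$$\mathbb EY^2\le s^2+4\sum_{i<j}\|V_i\|^2\|V_j\|^2\le3s^2.$$
Apply the Paley–Zygmund inequality. ∎

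For two blocks the upper bound could be taken from the noncommutative Khintchine inequality [12]. For general $n$, a direct use of the matrix Bernstein inequality loses a second logarithm. The next lemma avoids this loss. It uses self-normalization (see [13]), applied to only one side of a rectangular matrix.

**Lemma 4.** *Let $X_i$ be independent random $p\times q$ matrices taking finitely many values. Suppose that $\|\sum_iX_iX_i^\top\|\le\rho_1$ always, and that $\|\sum_i\mathbb EX_i^\top X_i\|\le\rho_2$. Then $Y=\sum_i(X_i-\mathbb EX_i)$ satisfies, for $t>0$,*
$$\mathbb P(\|Y\|\ge t)\le(p+q)\exp\Big(-\frac{t^2}{2(\rho_1+\rho_2)}\Big).$$

*Proof.* For $\theta>0$ define
$$Z_i=\begin{pmatrix}-\theta^2X_iX_i^\top&\theta X_i\\ \theta X_i^\top&0\end{pmatrix},\qquad
H_i=\begin{pmatrix}0&\theta X_i\\ \theta X_i^\top&\theta^2X_i^\top X_i\end{pmatrix}.$$
The quadratic form of $I-Z_i$ at $(x,y)$ equals $\|x\|^2+\|\theta X_i^\top x-y\|^2$, so $I-Z_i\succ0$. Multiplication shows that $(I-Z_i)(I+H_i)=I$.

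Since $e^z\le(1-z)^{-1}$ for $z<1$, we get $e^{Z_i}\preceq I+H_i$. Since $\ln z\le z-1$, it follows that
$$\ln\mathbb Ee^{Z_i}\preceq\mathbb Ee^{Z_i}-I\preceq\mathbb EH_i.$$

We use the following consequence of Lieb's concavity theorem [14, Lemma 3.4]. For independent symmetric $Z_i$ and a fixed symmetric $H$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\ln\mathbb Ee^{Z_i}\Big).$$
Take $H=-\sum_i\mathbb EH_i$. Monotonicity of the trace exponential gives
$$\mathbb E\operatorname{tr}\exp\begin{pmatrix}-\theta^2\sum_iX_iX_i^\top&\theta Y\\ \theta Y^\top&-\theta^2\sum_i\mathbb EX_i^\top X_i\end{pmatrix}\le p+q.$$

Test this matrix on $(x,y)/\sqrt2$, where $x,y$ are top singular vectors of $Y$. Its largest eigenvalue is at least $\theta\|Y\|-\theta^2(\rho_1+\rho_2)/2$. Hence
$$\mathbb Ee^{\theta\|Y\|}\le(p+q)e^{\theta^2(\rho_1+\rho_2)/2}.$$
Markov's inequality with $\theta=t/(\rho_1+\rho_2)$ finishes the proof. ∎

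**Theorem 1.** *Let $A,B$ be positive definite, $n\ge2$ and $N=d(n+1)$. Then*
$$\frac\sigma4\le\mathbb E\kappa_\pi\le(3+2\ln N)\,\sigma.$$
*Moreover, $\kappa_\pi\ge\sigma/8$ with probability at least $1/12$. For each $\delta\in(0,1)$, we have $\kappa_\pi\le\big(1+2\ln(N/\delta)\big)\sigma$ with probability at least $1-\delta$.*

*Proof.* Put $u_i=A^{1/2}e_i$ and $w_i=B^{-1/2}e_i$, so that $\|u_i\|^2=A_{ii}$ and $\|w_i\|^2=(B^{-1})_{ii}$. Consider the $d\times nd$ matrix
$$M=\big[B^{-1/2}P_1A^{1/2},\ \dots,\ B^{-1/2}P_nA^{1/2}\big]=\sum_{i=1}^dX_i,\qquad X_i=w_i\,(e_{\pi(i)}\otimes u_i)^\top,$$
where $e_{\pi(i)}\in\mathbb R^n$. The $X_i$ are independent. Since $MM^\top=B^{-1/2}D_\pi B^{-1/2}$, we have $\kappa_\pi=\|M\|^2$.

*Upper bound.* Put $C=A^{1/2}\operatorname{diag}(B^{-1})A^{1/2}$. Then
$$\sum_iX_iX_i^\top=B^{-1/2}(\operatorname{diag}A)B^{-1/2},\qquad\sum_i\mathbb EX_i^\top X_i=\tfrac1nI_n\otimes C.$$
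These matrices have norms $\alpha$ and $\beta/n$. Each of the $n$ blocks of $\mathbb EM$ equals $B^{-1/2}A^{1/2}/n$, so $\|\mathbb EM\|^2=\gamma/n$. By Lemma 4, with probability at least $1-\delta$,
$$\sqrt{\kappa_\pi}\le\sqrt{\gamma/n}+\sqrt{2(\alpha+\beta/n)\ln(N/\delta)}\le\sqrt{\sigma\big(1+2\ln(N/\delta)\big)}.$$
The last step is the Cauchy–Schwarz inequality. Integrating this tail bound gives the bound on the mean.

*Lower bound.* We treat the three terms of $\sigma$ separately. First, $A\preceq nD_\pi$ gives $\kappa_\pi\ge\gamma/n$ for every partition.

Second, choose $z$ with $\langle Bz,z\rangle=1$ and $\sum_iA_{ii}z_i^2=\alpha$. Then
$$\kappa_\pi\ge\langle D_\pi z,z\rangle=\Big\|\sum_ie_{\pi(i)}\otimes z_iu_i\Big\|^2\ge\Big\|\sum_i\big(e_{\pi(i)}-\tfrac1n\mathbf 1\big)\otimes z_iu_i\Big\|^2,$$
because the last vector is an orthogonal projection of the preceding one. Lemma 3 applies with $s=(1-1/n)\alpha\ge\alpha/2$.

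Third, let $y$ be a unit top eigenvector of $C$. Let $\omega$ be a primitive $n$-th root of unity and put $\eta=n^{-1/2}(\omega,\dots,\omega^n)$. A real matrix has the same norm on complex vectors, so
$$\kappa_\pi\ge\|M(\eta\otimes y)\|^2=\Big\|\sum_in^{-1/2}\omega^{\pi(i)}\langle u_i,y\rangle w_i\Big\|^2.$$
Lemma 3 applies in $\mathbb C^d=\mathbb R^{2d}$ with $s=\langle Cy,y\rangle/n=\beta/n$.

Both lower bounds now follow from $\max\{\alpha/2,\beta/n,\gamma/n\}\ge\sigma/4$. ∎

## Comparison on quadratic problems

From now on $f$ is quadratic and $B=A$. Then $\gamma=1\le\alpha$, so $\sigma$ is of order $\alpha+\beta/n$.

The number $\alpha$ is the value of $\kappa_\pi$ for the partition into single coordinates. The proof of Theorem 1 gave $\mathbb E\kappa_\pi\ge\alpha/2$. So exact solution of large random blocks improves this number by at most a factor of two on average. It can make it much worse, and the term $\beta/n$ measures the loss.

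Let $\kappa$ be the condition number of $A$ after scaling to unit diagonal. In the worst case the scaled gradient method needs on the order of $\kappa$ iterations to halve the error.

**Theorem 2.** *For every positive definite $A$,*
$$\tfrac12\sqrt{\kappa/n}\le\mathbb E\kappa_\pi\le\kappa.$$

*Proof.* Diagonal scaling does not change $\kappa_\pi$, $\alpha$ or $\beta$, so assume $\operatorname{diag}A=I$. Then $\alpha=1/\lambda_{\min}(A)$. From $1=\langle u_i,w_i\rangle\le\|w_i\|$ we get $\operatorname{diag}(A^{-1})\succeq I$, and hence $\beta\ge\lambda_{\max}(A)$. Thus $\sigma\ge2\sqrt{\alpha\beta/n}\ge2\sqrt{\kappa/n}$, and Theorem 1 gives the lower bound. The upper bound follows from $D_\pi\preceq\lambda_{\max}(A)I$. ∎

For $n=2$ the lower bound is closely related to the classical random sign proof that a normalized unconditional basis of a Hilbert space is a Riesz basis.

**The square root is attained.** Let $d$ be even, and let $\xi,\zeta$ be orthogonal vectors with entries $\pm d^{-1/2}$. For $1\le s,t\le d$ put
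$$A_{s,t}=I+(s-1)\xi\xi^\top-(1-1/t)\zeta\zeta^\top.$$
This matrix and its inverse have constant diagonals, with entries at most $2$. Hence $\kappa=st$, $\alpha\le2t$ and $\beta\le2s$. For $s=nt$, Theorem 1 gives
$$\mathbb E\kappa_\pi\le5(3+2\ln N)\sqrt{\kappa/n}.$$
On the same matrix, the estimate $\lambda_{\max}(D_\pi)/\lambda_{\min}(A)$ is at least $\kappa/n$.

**The logarithm in Theorem 1 is necessary.** Let $n=2$ and take $A_{m,m}$ in even dimension $m$. For two blocks, $D_\pi=(A+SAS)/2$ with $S=P_1-P_2$. With probability $2^{1-m}$ we have $S\zeta=\pm\xi$, and testing on $\zeta$ then gives $\kappa_\pi\ge m^2/2$.

Now let $A$ be the direct sum of $2^m$ copies of this matrix. Then $\sigma\le4m$ and $\ln d\le2m$. With probability at least $1-e^{-2}$ some copy is cut in this way, and then $\kappa_\pi\ge m^2/2\ge\sigma\ln d/16$.

**The conditioning of the blocks.** From $D_\pi/\kappa_\pi\preceq A\preceq nD_\pi$ we obtain
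$$\frac{\operatorname{cond}(A)}{\kappa_\pi}\le n\operatorname{cond}(D_\pi).$$
For a fixed number of blocks, well conditioned Hessian blocks on a common scale therefore allow only a constant gain. The next section shows what a large gain requires.

## Two halves in general position

Let $n=2$ and $d=2m$, and cut the variables into equal halves as in [1]. With $S=P_1-P_2$,
$$\kappa_\pi=\tfrac12\big(1+\|A^{1/2}SA^{-1/2}\|^2\big).\tag{2}$$
Transposition shows that $\kappa_\pi$ does not change when $A$ is replaced by $A^{-1}$. This replacement exchanges $\alpha$ and $\beta$.

Fix eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let $A=U\Lambda U^\top$, where $\Lambda=\operatorname{diag}(\lambda_j)$ and $U$ is a Haar distributed orthogonal matrix. Put
$$\bar\alpha=\frac1d\sum_j\frac{\lambda_j}{\lambda_d},\qquad\bar\beta=\frac1d\sum_j\frac{\lambda_1}{\lambda_j}.$$

The next lemma combines Chevet's inequality with the Marcus–Pisier comparison of orthogonal and Gaussian matrices [15].

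**Lemma 5.** *Let $O$ be a Haar orthogonal $m\times m$ matrix, and let $F,G$ be fixed matrices. Put $K=\|F\|^2\|G\|_{\mathrm F}^2+\|F\|_{\mathrm F}^2\|G\|^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Then $\mathbb E\|FOG\|^2\le15K/(2m)$.*

*Proof.* Write a standard Gaussian $m\times m$ matrix as $H=O|H|$, with $O$ Haar distributed and independent of $|H|$. By invariance, $\mathbb E|H|=cI$ for a scalar $c$. We have $\mathbb E\operatorname{tr}|H|^2=m^2$ and $\mathbb E\operatorname{tr}|H|^4=m^2(2m+1)\le3m^3$. Hölder's inequality gives $m^2\le(cm)^{2/3}(3m^3)^{1/3}$, that is, $c^2\ge m/3$.

Jensen's inequality gives $c^2\,\mathbb E\|FOG\|^2\le\mathbb E\|FHG\|^2$. The Chevet–Gordon inequality [16, Proposition 10.1] states that
$$\mathbb E\|FHG\|\le\|F\|\|G\|_{\mathrm F}+\|F\|_{\mathrm F}\|G\|,$$
which is at most $\sqrt{2K}$. By the Gaussian Poincaré inequality, the variance of $\|FHG\|$ is at most $\|F\|^2\|G\|^2\le K/2$. Thus $\mathbb E\|FHG\|^2\le5K/2$. ∎

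**Theorem 3.** *For a fixed cut into equal halves,*
$$\tfrac18(\bar\alpha+\bar\beta)\le\mathbb E\kappa_\pi\le16(\bar\alpha+\bar\beta).$$

*Proof.* Let $v$ be the last column of $U$, and let $r$ be the component of $Sv$ orthogonal to $v$. By (2),
$$\kappa_\pi\ge\frac{\langle ASv,Sv\rangle}{2\lambda_d}\ge\frac{\langle Ar,r\rangle}{2\lambda_d}.\tag{3}$$
Given $v$, the other eigenvectors form a uniformly random orthonormal basis of $v^\perp$. Hence
$$\mathbb E\big[\langle Ar,r\rangle\mid v\big]=\frac{\|r\|^2}{d-1}\sum_{j<d}\lambda_j\ge\|r\|^2\,\bar\alpha\lambda_d.$$
Since $\operatorname{tr}S=0$, we have $\mathbb E\langle Sv,v\rangle^2=2/(d+2)$, and so $\mathbb E\|r\|^2\ge1/2$. Thus $\mathbb E\kappa_\pi\ge\bar\alpha/4$. Replacing $A$ by $A^{-1}$ gives $\mathbb E\kappa_\pi\ge\bar\beta/4$, and the lower bound follows.

For the upper bound, note that for every orthogonal $O$ the matrix $\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$ is orthogonally similar to $S$. Therefore $U^\top SU$ has the law of
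$$U_1OU_2^\top+U_2O^\top U_1^\top,$$
where $[U_1\ U_2]$ and $O$ are independent Haar matrices of sizes $d$ and $m$. The two summands have the same law, so
$$\mathbb E\|A^{1/2}SA^{-1/2}\|^2\le4\,\mathbb E\|FOG\|^2,\qquad F=\Lambda^{1/2}U_1,\quad G=U_2^\top\Lambda^{-1/2}.$$
Here $\|F\|^2\le\lambda_1$ and $\|G\|^2\le1/\lambda_d$. Also $\mathbb E\|F\|_{\mathrm F}^2=\frac12\operatorname{tr}\Lambda$ and $\mathbb E\|G\|_{\mathrm F}^2=\frac12\operatorname{tr}\Lambda^{-1}$. Thus $\mathbb EK\le m(\bar\alpha+\bar\beta)$. Lemma 5 and (2) give $\mathbb E\kappa_\pi\le\frac12+15(\bar\alpha+\bar\beta)$, which suffices because $\bar\alpha\ge1$. ∎

Consequently, up to absolute constants,
$$\frac{\operatorname{cond}(A)}{\mathbb E\kappa_\pi}\asymp\min\Big\{\frac{\lambda_{\max}}{\text{arithmetic mean of the }\lambda_j},\ \frac{\text{harmonic mean of the }\lambda_j}{\lambda_{\min}}\Big\}.$$
A large gain requires outlying eigenvalues at *both* ends of the spectrum. For example, the spectrum $(t,1,\dots,1,1/t)$ with $1\le t\le d$ has $\operatorname{cond}(A)=t^2$ and $\mathbb E\kappa_\pi\le64t$.

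One might hope to do better by choosing the halves after seeing $A$. The last theorem shows that the square root remains a barrier.

**Theorem 4.** *There is an absolute constant $c>0$ such that, with probability at least $1-2^{2-d}$, every cut into equal halves satisfies*
$$\kappa_\pi\ge c\max\Big\{\frac{\lambda_m}{\lambda_d},\ \frac{\lambda_1}{\lambda_{m+1}}\Big\}\ge c\sqrt{\operatorname{cond}(A)}.$$

*Proof.* The claim is vacuous for $d=2$, so let $d\ge4$. We use [17, Lemma 2.2]: for $q<p$ and $0<\tau<1$, the projection of a uniform unit vector in $\mathbb R^p$ onto a fixed $q$-dimensional subspace has squared length at most $\tau q/p$ with probability at most $(e\tau)^{q/2}$.

Put $\varepsilon=1/(512e)$. For $q=m$ and $p\in\{d-1,d\}$, this squared length is at most $\varepsilon$ with probability at most $(2e\varepsilon)^{d/4}=4^{-d}$.

Take $v$ and $r$ as in (3). For each choice of the first half, consider two bad events:

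- $\|P_1v\|^2\le\varepsilon$.
- The projection of $r$ onto the span of the first $m$ columns of $U$ has squared length at most $\varepsilon\|r\|^2$.

Each event has probability at most $4^{-d}$. For the second, condition on $v$: almost surely $r\ne0$, and the span is a uniformly random $m$-dimensional subspace of $v^\perp$. There are at most $2^d$ choices of the first half, so no bad event occurs with probability at least $1-2^{1-d}$.

In that case, for every cut, both $\|P_1v\|^2$ and $\|P_2v\|^2$ exceed $\varepsilon$. Therefore
$$\|r\|^2=4\|P_1v\|^2\|P_2v\|^2\ge2\varepsilon,\qquad\langle Ar,r\rangle\ge2\varepsilon^2\lambda_m.$$
Now (3) gives $\kappa_\pi\ge\varepsilon^2\lambda_m/\lambda_d$.

The same argument for $A^{-1}$ gives $\kappa_\pi\ge\varepsilon^2\lambda_1/\lambda_{m+1}$, with the same failure probability. The product of the two ratios is at least $\lambda_1/\lambda_d$, so we may take $c=\varepsilon^2$. ∎

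As an example, consider $f(z)=\|Wz-b\|^2$ with a square matrix $W$ of independent standard Gaussian entries. The eigenvectors of $W^\top W$ are Haar distributed and independent of its eigenvalues. By the Marchenko–Pastur law and the standard bound on $\|W\|$, the ratio $\lambda_m/\lambda_1$ is bounded below by a positive constant with probability tending to one. By Theorem 4, no choice of halves then improves on the condition number by more than a constant factor.

## Conclusion

For a fixed random partition, the rate of alternating minimization on a quadratic is determined, up to a necessary logarithm, by two numbers built from the diagonals of the Hessian and of its inverse. With two blocks the mean gain can reach a square root of the scaled condition number and cannot exceed that order. In general position, a large gain comes from outliers at both ends of the spectrum. Good conditioning of the blocks does not produce it.

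The upper bounds apply to Algorithm 1 for all functions satisfying (1). The lower bounds concern $\kappa_\pi$, and through it exact block minimization and the accelerated scheme of [6] on quadratics. They do not exclude a further gain from line searches or Krylov methods, which can exploit isolated eigenvalues.
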